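# Upgrading Minor-Free Networks Under Diameter and Budget Constraints

Claude

*Autonomous unpublished manuscript*

In the *diameter lowering problem*, one pays to shorten the edges of a network until all distances are at most $D$. Chepoi, Noltemeier, and Vaxès solved it exactly on trees. We show that, for every fixed excluded minor and every fixed $\varepsilon>0$, a deterministic quasi-polynomial algorithm reaches diameter $(1+\varepsilon)D$ at no more than $1+\varepsilon$ times the optimal cost for $D$. For bounded treewidth, the time is polynomial and the optimal cost is not exceeded. Unless NP has quasi-polynomial algorithms, neither result extends to any further minor-closed class. The exact problem is NP-hard already on cycles.

**Keywords:** network design; network upgrade; diameter; graph minors; separators; approximation schemes

## 1. DIAMETER LOWERING PROBLEMS ON NETWORKS

Let $G=(V,E)$ be a connected graph with $n$ vertices, positive lengths $l(e)$, and positive unit costs $c(e)$. An *upgrade* shortens each edge by an amount $0\le x(e)\le l(e)$ and costs $\sum_e c(e)x(e)$. We want a cheap upgrade with a small diameter, the largest distance between two vertices.

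Chepoi, Noltemeier, and Vaxès [6] found optimal upgrades of trees in $O(n^2)$ time and observed that general networks are at least as hard as SET COVER. Bicriteria approximations for general networks appear in [8, 18]. The paper [18] also treats bounded treewidth, but it requires the solution to be a tree, which may double the diameter.

For planar networks, Hershkowitz and Huang [13] obtained cost ratio $O(\log^{1+\varepsilon}n)$ when only the distances from one root are bounded and the bound may be exceeded by a factor $1+\varepsilon$. With the same tolerance, Hershkowitz, Huang, Jain, and Korimilli [14] obtained ratio $O(\log^5 n/\varepsilon^2)$ for any prescribed pairs, and hence for the diameter. Both algorithms are polynomial.

We reduce the cost ratio for the diameter to $1+\varepsilon$ on every class with an excluded minor, at the expense of quasi-polynomial time $n^{(\log n)^{O(1)}}$. We treat both problems of [6]:

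PROBLEM DLP$(G,l,c,D)$: Given $D>0$, find a cheapest upgrade of diameter at most $D$.

PROBLEM DLP\*$(G,l,c,B)$: Given $B\ge 0$, find an upgrade of cost at most $B$ whose diameter is least.

An *$(a,b)$-solution* of DLP has diameter at most $bD$ and costs at most $a$ times the optimum. An $(a,b)$-solution of DLP\* costs at most $aB$ and has at most $b$ times the optimal diameter.

It suffices to give algorithms for DLP. Indeed, let $B_0$ be the weight of a minimum spanning tree for the weights $c(e)l(e)$. If $B\ge B_0$, diameter $0$ is achievable. Otherwise the optimal diameter $D^*$ satisfies $B_0\le B+D^*\sum_e c(e)$, because an optimal upgrade can be completed by contracting a shortest-path tree. Also $D^*\le\sum_e l(e)$. Trying the polynomially many powers of $1+\varepsilon$ in this range loses only a factor $1+\varepsilon$ in the diameter.

Our algorithms for DLP allow more general costs. We describe a solution by new lengths $y(e)\in[0,\infty]$ and write $d_y$ for its distances. Its *price* is $\varphi(y)=\sum_e\varphi_e(y(e))$, where each $\varphi_e$ is nonincreasing, takes values in $[0,\infty]$, can be evaluated in polynomial time, and vanishes at $\infty$. The problem above has $\varphi_e(t)=c(e)\max\{0,l(e)-t\}$. Other choices give the 0/1 reductions of [8] and the cheapest spanning subgraph of diameter at most $D$.

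The solution for trees rests on the absolute center, through which every pair of vertices is joined by a walk no longer than the diameter. Section 2 shows that in a minor-free network a bounded number of vertices approximately play this role together. The diameter constraint then becomes a bounded list of eccentricity constraints. Section 3 supplies a separator lemma, and Section 4 satisfies all these constraints simultaneously at nearly optimal price. Section 5 proves the lower bounds. Throughout, constants may depend on $\varepsilon$ and on the excluded minor $K_h$.

## 2. REDUCING THE DIAMETER TO ECCENTRICITIES

Given a linearly ordered partition of $V$, a part $Y$ is *weakly $D$-reachable* from a part $X$ if some path of length at most $D$ from $X$ to $Y$ meets no part smaller than $Y$. Bourneuf and Pilipczuk [4, Theorem 1.7] proved the following. For $0<\delta<D$, every edge-weighted $K_h$-minor-free graph has an ordered partition into parts of diameter at most $\delta$ such that at most $c_0(h,D/\delta)$ parts are weakly $D$-reachable from any part.

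We combine this with a sunflower argument in the spirit of [4]. The case $u=v$ below is an approximate form of the ball covering theorem of [5].

**Proposition 1.** *For all $h$ and $0<\varepsilon\le1$ there is an integer $N$ with the following property. Every $K_h$-minor-free network with positive lengths and diameter at most $D$ has vertices $z_1,\dots,z_N$, called hubs, such that*
$$\min_j\,[d(u,z_j)+d(z_j,v)]\le(1+\varepsilon)D\qquad\text{for all }u,v\in V.$$

**Proof.** Take the above partition for $\delta=\varepsilon D/4$ and choose a representative in each part. Let $W(u)$ consist of the representatives of the parts weakly $D$-reachable from the part of $u$. For any $u,v$, the smallest part met by a shortest path between them provides
$$w\in W(u)\cap W(v)\quad\text{with}\quad d(u,w)+d(w,v)\le D+2\delta.\tag{1}$$

For a pair $P=(u,v)$, put $W(P)=W(u)\cup W(v)$ and
$$S(P)=\{w\in W(P): d(u,w)+d(w,v)\le(1+\varepsilon)D\}.$$
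Then $1\le|S(P)|\le 2c_0$. Take a maximal family of pairs whose sets $S(P)$ are disjoint. The union of these sets meets every $S(P)$, so it is a set of hubs. It remains to bound the size of the family.

If the family is large enough, the sunflower lemma [10] gives more than $(4/\varepsilon+1)^{4c_0}$ members whose sets $W(P)$ pairwise intersect in the same set $C$. Since $|C|\le2c_0$, two of them, $P=(u,v)$ and $P'=(u',v')$, satisfy
$$|d(u,w)-d(u',w)|\le\delta,\qquad |d(v,w)-d(v',w)|\le\delta\qquad(w\in C).$$
Apply (1) to $u$ and $v'$. The resulting vertex $w$ lies in $C$, so both $d(u,w)+d(w,v)$ and $d(u',w)+d(w,v')$ are at most $D+3\delta$. Thus $w\in S(P)\cap S(P')$, a contradiction. ∎

Now consider an instance of DLP. Assume that $1/\varepsilon$ is an integer, put $p=1/\varepsilon+1$, and take $\varepsilon D/n$ as the unit of length. Round the lengths of an optimal solution up to positive integers. The result $y^\circ$ has at most the optimal price and diameter at most $pn$. By Proposition 1, it has hubs $z_1,\dots,z_N$ through which every pair is joined within length $(p+1)n$.

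For $\rho\in\{-1,0,\dots,p\}^N$, say that $y$ *satisfies* $\rho$ if every vertex $v$ has an index $j$ with $d_y(v,z_j)\le\rho_jn$. This is an eccentricity constraint with several sources. Say that $y$ *nearly satisfies* $\rho$ if every $v$ has an index $j$ with $d_y(v,z_j)<(\rho_j+1)n$. Let $\mathcal R$ be the set of all vectors satisfied by $y^\circ$.

**Lemma 1.** *If $y$ nearly satisfies every vector of $\mathcal R$, then its diameter is at most $(p+5)n=(1+6\varepsilon)D$.*

**Proof.** Given $v$, put $\rho_j=\min\{p,\lfloor d_y(v,z_j)/n\rfloor-1\}$. The vertex $v$ shows that $y$ does not nearly satisfy $\rho$, so $\rho\notin\mathcal R$. Hence some vertex $u$ has $d_{y^\circ}(u,z_j)>\rho_jn$ for all $j$. In particular $\rho_j<p$, and therefore
$$d_y(v,z_j)<(\rho_j+2)n<d_{y^\circ}(u,z_j)+2n\qquad\text{for all }j.$$
Choose $u'$ in the same way for a second vertex $v'$. A hub for $u,u'$ gives $d_y(v,v')\le(p+1)n+4n$. ∎

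There are $O(n^N)$ possibilities for the hubs and $\mathcal R$. Our algorithms try all of them and keep the cheapest output of diameter at most $(1+6\varepsilon)D$. We may therefore regard the hubs and $\mathcal R$ as known.

## 3. SEPARATORS MADE OF FOREST PATHS

In a rooted forest, the *root path* of a vertex joins it to the root of its tree. The next lemma follows the methods of Eppstein [9] and of Abraham and Gavoille [1]. Closely related separators are used by Le [16]. We include a proof because we need the statement for arbitrary forests.

We use the structure theorem of Robertson and Seymour [21]. Recall that the *torso* of a bag in a tree decomposition is obtained by making its intersection with each neighboring bag a clique. Every $K_h$-minor-free graph has a tree decomposition in which each torso, after deleting $O(1)$ *apex* vertices, is the union of a graph $G_0$ and $O(1)$ disjoint *vortices*, as follows:

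- $G_0$ is embedded in a surface of Euler genus $O(1)$.
- A vortex meets $G_0$ in vertices $v_1,\dots,v_t$, which lie in this order on the boundary of its own empty disc.
- That vortex has a path decomposition with bags $B_s\ni v_s$ of size $O(1)$.

Such torsos have cliques of size $O(1)$ only.

**Lemma 2.** *For every $h$ there is a constant $\alpha$ with the following property. If $G$ is $K_h$-minor-free and $U\subseteq V$, there is a set $A$ of at most $\alpha$ vertices such that, for every induced subgraph $G'$ of $G-A$ and every spanning rooted forest $F$ of $G'$ with $k$ trees, some union $M$ of at most $\alpha\sqrt k$ root paths leaves at most $|U|/2$ vertices of $U$ in each component of $G'-M$.*

We begin with the case of surfaces.

**Fact 1.** *A graph of bounded genus with a spanning rooted forest of $k$ trees has a tree decomposition in which every bag is a union of $O(\sqrt k)$ root paths.*

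**Proof.** Add edges, allowing loops and parallel edges, until every face is a disc with at most three corners. Contracting the forest gives an embedded graph with $k$ vertices, whose treewidth is $O(\sqrt k)$ [12]. Passing to the dual increases treewidth by at most one plus the Euler genus [19], so the dual $\Gamma$ also has treewidth $O(\sqrt k)$. Its vertices are the original faces, and its edges cross the nonforest edges.

In a tree decomposition of $\Gamma$, replace each face by the root paths of its corners. Every edge is then contained in a bag. A vertex $v$ is contributed exactly by the faces incident with the subtree below $v$. These faces are connected in $\Gamma$, because a walk around that subtree crosses no forest edge except the parent edge of $v$. Hence the bags containing $v$ form a subtree. ∎

**Proof of Lemma 2.** In the decomposition of [21], choose a bag $Y$ such that each component of $G-Y$ has at most $|U|/2$ vertices of $U$. The neighborhood of each such component is a clique of the torso. Let $A$ be the apex set of this torso.

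Given $G'$ and $F$, let $H$ be the subgraph of the torso induced by $Y'=Y\cap V(G')$. Join each vertex of $Y'$ to its nearest proper $F$-ancestor in $Y'$. This gives a spanning forest $F'$ of $H$. Each root of $F'$ is a root of $F$ or a neighbor of a component of $G-Y$ containing one. Thus $F'$ has $O(k)$ trees.

Let $\Omega$ be the set of all boundary vertices $v_s$ of the vortices, and restrict $G_0$ to $Y'\cup\Omega$. Inside each disc, add the path $v_1\dots v_t$ and a new root, which becomes the parent of all these vertices. The remaining vertices of the surface keep their parents from $F'$. Every root path of this forest contains at most one vertex of $\Omega$.

Apply Fact 1, add $B_s$ to each bag containing $v_s$, and restrict all bags to $Y'$. Because of the added paths, the bags containing a vortex vertex form a subtree. We obtain a tree decomposition of $H$ in which each bag is covered by $O(\sqrt k)$ root paths of $F$.

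Extend it to $G'$ as follows. For each component $C$ of $G-Y$, attach the leaf bag $(C\cup N(C))\cap V(G')$ to a bag containing the clique $N(C)\cap Y'$. Some bag now leaves at most $|U|/2$ vertices of $U$ in every component. If it is a new leaf, its neighbor has the same property, since $|C\cap U|\le|U|/2$. Let $M$ be the union of the root paths covering the chosen old bag. ∎

## 4. APPROXIMATION SCHEMES FOR THE DLP PROBLEMS

For bounded treewidth, Section 2 leads directly to an algorithm.

**Proposition 2.** *For fixed treewidth and fixed $\varepsilon$, a $(1,1+6\varepsilon)$-solution of DLP can be found in polynomial time.*

**Proof.** Lengths $y(e)\in\{1,\dots,pn,\infty\}$ satisfy $\rho$ if and only if there are potentials $\pi_\rho(v)\in\{0,\dots,pn\}$ such that every vertex $v$ is justified in one of two ways:

- $v=z_j$ and $\pi_\rho(v)\ge(p-\rho_j)n$ for some $j$; or
- $\pi_\rho(u)+y(uv)\le\pi_\rho(v)$ for some edge $uv$.

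Since lengths are positive, justifications cannot form a cycle.

Run a dynamic program over a tree decomposition. For each vertex of the current bag and each $\rho\in\mathcal R$, store the potential and whether it has been justified. Choose $y(e)$ and pay for it when $e$ is processed. There are polynomially many states, so we find the cheapest such $y$ satisfying all of $\mathcal R$. Its price is at most $\varphi(y^\circ)$, and Lemma 1 bounds its diameter. ∎

We turn to arbitrary $K_h$-minor-free networks, beginning with the idea. Cut an optimal solution into $r$ pieces, each with a $1/r$ share of the price. Lemma 2 yields a separator of roughly $\sqrt r$ cheap paths, which we can afford to buy. Cheap balanced cuts are used in this way in geometric schemes such as [2]. As in [13], we divide the separator into short segments and feed each by a direct path.

The difficulty is that one connection may cross separators in very many subproblems, so fixed delays would accumulate. We therefore allow each intermediate route a delay proportional to its own length. We also grow the forest scale by scale, so that a short route can meet only very short segments.

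Put $q=|\mathcal R|$, $L=\lceil\log_2n\rceil$, $\kappa=20pL$, and $r=CL^{11}$ for a sufficiently large constant $C$. In the recursion, every length is a positive multiple of $\kappa$ or is infinite.

A *label* is a triple $(v,i,t)$ consisting of a vertex, a color $1\le i\le q$, and a nonnegative integer time. An *instance* $I=(\varphi,S,P,U,\tau)$ has prices $\varphi$, a set $U$ of *terminals*, a deadline $\tau$, and two sets $S,P$ of labels with times below $\tau$. The labels of $S$ are the *sources*. The *demands* are the labels of $P$ and all labels $(v,i,\tau)$ with $v\in U$.

Lengths $y$ *solve* $I$ if every demand $(v,i,t)$ has a source $(u,i,t')$ with
$$t'<t\quad\text{and}\quad t'+d_y(u,v)\le t.$$
Write $\operatorname{opt}(I)$ for the least price of a solution. Lengths above $\tau$ may be taken infinite. We will always have $\kappa\le\tau=O(n\log n)$. Hence a cheapest path with given ends and a given length bound can be found by dynamic programming.

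The *stretched* instance $I^+$ replaces each time $t$ in $S\cup P$ by $t+\lfloor t/\kappa\rfloor$, and replaces $\tau$ by $\tau+2\lceil\tau/\kappa\rceil$. No gap between two times shrinks, so every solution of $I$ solves $I^+$.

A *split* of $I$ consists of a set $P'$ of at most $q(r+\alpha)$ labels with times below $\tau$, purchased lengths $b$, and a partition of $V$ into parts with at most $|U|/2$ terminals each. Let $\varphi^b_e(t)=0$ for $t\ge b(e)$ and $\varphi^b_e(t)=\varphi_e(t)$ otherwise. A part $X$ gives the instance
$$I_X=(\varphi^b,\;S\cup P',\;(P\cup P')_X,\;U\cap X,\;\tau)^+,$$
where $(P\cup P')_X$ contains the labels located in $X$.

**Fact 2.** *If each $y_X$ solves $I_X$ stretched $k$ times, then the pointwise minimum of $b$ and all $y_X$ solves $I$ stretched $k+1$ times. Its price is at most $\varphi(b)+\sum_X\varphi^b(y_X)$.*

**Proof.** Each demand, including each label of $P'$, is served from a strictly earlier label of $S\cup P'$. By induction on time, it is served from $S$. The bound on the price holds edge by edge. ∎

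**Fact 3.** *An instance with $k$ demands can be solved optimally in $n^{O(k^3)}$ time.*

**Proof.** In an optimal solution, join each demand to its source by a shortest path, breaking ties by one generic perturbation. Any two of these paths meet in at most one subpath. Their union therefore splits into $O(k^3)$ edge-disjoint paths, from which each chosen path is assembled. Replace each piece by a cheapest path with the same ends and no greater length. This preserves feasibility and does not increase the price, so it suffices to enumerate the ends and lengths. ∎

**Lemma 3.** *Suppose that $|U|\ge2$ and $|P|\le Lq(r+\alpha)$. In quasi-polynomial time one can list splits of $I$, one of which satisfies*
$$\varphi(b)+\sum_X\operatorname{opt}(I_X)\le(1+2/\kappa)\operatorname{opt}(I).$$

**Proof.** Let $y$ be optimal, with price $W$. If $W$ is $0$ or $\infty$, the partition into singletons works, with nothing added or bought. Otherwise fix $\gamma$ with $W/r\le\gamma\le2W/r$, and let $A$ be the set given by Lemma 2 for $U$. We construct a good split from $y$, and then show that it can be enumerated.

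*Step 1: Cheap routes.* Buy, at their lengths in $y$, the at most $r$ edges whose price exceeds $\gamma$. In Steps 1–4, prices are those left after this purchase. Thus every edge of $y$ has price at most $\gamma$.

For a color $i$, let $\pi(v)$ be the minimum of $t'+d_y(u,v)$ over the sources $(u,i,t')$. The vertices with $\pi(v)<\tau$ carry a shortest-path forest, whose roots are the vertices with $(v,i,\pi(v))\in S$. Mark the roots and the vertices of $A$ in this forest. Then, working from the leaves upward, mark a vertex whenever a path of price at least $\gamma$ descends from it through unmarked vertices.

These paths are edge-disjoint, so at most $r$ further vertices are marked. Every vertex is joined to its nearest marked ancestor, possibly itself, at price at most $2\gamma$. Put the label $(v,i,\pi(v))$ of every marked nonroot vertex into $P'$, and do this for all colors.

Consider a demand $(v,i,t)$ of $I$ or a label of $P'$. If $S\cup P'$ has an earlier label at $v$ of the same color, the demand is served for free and we ignore it. Otherwise some edge $uv$ has $\pi(u)+y(uv)\le t$. The *route* of the demand follows the forest from the nearest marked ancestor of $u$ to $u$, and then uses $uv$. It starts at a label of $S\cup P'$, arrives on time, has price at most $3\gamma$, and has no inner vertex in $A$.

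Each vertex of $A$ will be a singleton part. For each color, only its earliest demand needs a route, so these parts cost at most $3q\alpha\gamma$ in total. From now on consider only demands outside $A$. The *body* of a route is obtained by deleting its first vertex if that vertex is in $A$.

Put $J=\lceil\log_2\tau\rceil$. A route of length $\lambda$ for a label of $P\cup P'$ has *class* $\lceil\log_2\lambda\rceil$. A route with deadline $\tau$ has class $J$. Now stretch all times. Since $\kappa$ divides $\lambda$, a route of the first kind arrives at least $\lambda/\kappa$ early. A route of the second kind arrives at least $\tau/\kappa$ early. Thus
$$\text{a route of class }j\text{ can absorb a delay of }2^{j-1}/\kappa.\tag{2}$$

For $0\le j\le J$, define edge weights
$$w_j(e)=\min_t\,[\varphi_e(t)/\gamma+t/2^j],$$
where $t$ ranges over the positive multiples of $\kappa$ up to $\tau$. Then $w_0\ge\dots\ge w_J$, and a route of class $j$ has $w_j$-weight at most $4$.

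*Step 2: A first partition.* In this step, distances are taken in $G-A$ with weights $w_J$. We grow balls as in [17]. Put $\sigma=32\kappa+8$. Pick a remaining terminal $o\notin A$ and the least $k\ge0$ for which its ball of radius $(k+1)\sigma$ has at most twice as many remaining terminals as its ball of radius $k\sigma$. Make a *cluster* of the remaining terminals in the smaller ball, remove those in the larger ball, and repeat.

Always $k\le L$. The clusters are more than $\sigma$ apart and together contain at least half of $U\setminus A$.

Let $f$ be the distance to the union of the clusters. For $\theta\in\{8,16,\dots,16\kappa\}$, the $2\kappa$ *windows* $\{v:\theta-4<f(v)\le\theta+4\}$ are disjoint. Choose $\theta$ so that the edges of $y$ with an end in its window have total price at most $W/\kappa$.

For a cluster $K$, let $V_K$ be the set of vertices within distance $\theta$ of $K$. Let $V_0$ be the rest of $V\setminus A$; it has at most $|U|/2$ terminals. If every $V_K$ also has at most $|U|/2$ terminals, put $M=\emptyset$ and go to Step 5. Otherwise let $V_*$ be the unique larger set, and let $o$ be the vertex from which its cluster was grown. The set $V_*$ and all bodies ending in it lie within distance $\Delta=L\sigma+16\kappa+4$ of $o$.

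*Step 3: A forest grown by scales.* Let $N_{-1}$ consist of $o$ and the first vertices of the bodies of the routes for $P\cup P'$. For $j=0,\dots,J$, let $N_j$ be the set of vertices within $w_j$-distance $\Delta$ of $N_{j-1}$ in $G-A$. Attach the new vertices to $N_{j-1}$ by a shortest-path forest for $w_j$. This gives a spanning forest of $G'=G[N_J]$ with $O(Lr)$ trees.

The *level* of a vertex is the least $j\ge0$ for which it lies in $N_j$. A body of class $j<J$ starts in $N_{-1}$ and has $w_j$-weight at most $4$, so it lies in $N_j$. Therefore
$$\text{a body of class }j\text{ meets }G'\text{ only at levels at most }j.\tag{3}$$

Apply Lemma 2 to obtain a union $M$ of $O(\sqrt{Lr})$ root paths. On each of these paths, the vertices of level $j$ form a subpath of $w_j$-weight at most $\Delta$. Partition its vertices greedily into at most $2\kappa\Delta+1$ subpaths of $w_j$-weight at most $1/(2\kappa)$, called *segments*. Since $J=O(L)$ and $\Delta=O(L^2)$, there are $O(\sqrt r\,L^{9/2})$ segments.

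Buy each segment of level $j$ at the lengths attaining $w_j$. Its price is at most $\gamma$, and its length is at most $2^{j-1}/\kappa$.

*Step 4: Rerouting.* For every segment $Q$ and every color, consider the earliest visit to $Q$ by a body of that color, if there is one. Here each route starts at the stretched time of its source. Buy a cheapest path from that source to the visited vertex that is no longer than the corresponding prefix of the route. This *feeder* has price at most $3\gamma$.

If a body meets $M$, let $v$ be its last vertex there, and let $Q$ be a segment containing $v$. Replace the route up to $v$ by the feeder of its color, followed by a piece of $Q$. The delay is at most the length of $Q$, so the route is still on time by (2) and (3). Its new source is strictly earlier than its deadline, because it is no later than the old arrival at $v$.

The segments, the feeders, and the parts in $A$ together cost $O(\gamma\sqrt r\,L^{9/2})$. By the choice of $r$, this is at most $W/\kappa$. Let $b$ be the pointwise minimum of all purchased lengths.

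*Step 5: The parts and their prices.* Make every vertex of $A\cup M$ a singleton. Remove these vertices from $V_0$ and the sets $V_K$, and divide $V_*$, if it exists, according to the components of $G'-M$. Each part has at most $|U|/2$ terminals.

The *tail* of a body is the portion after its last vertex in $M$, or the whole body if it avoids $M$. For a part $X$ outside $A$, solve $I_X$ with the purchased edges, which are free, and the unreplaced edges of its routes, at their lengths in $y$. Each unreplaced edge has an end outside $A\cup M$, and every such end belongs to the tail.

Suppose that two different parts pay for the same edge. Then two of their tails share an end $v$ of this edge. The tails cannot end in different sets $V_K$, since the clusters are more than $2\theta+8$ apart. They cannot both end in $V_*$, since they would then lie in one component of $G'-M$. Hence one ends in $V_0$ and the other in some $V_K$. It follows that no third part pays for the edge. Moreover, both tails have $w_J$-weight at most $4$, so $v$ lies in the chosen window.

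The edges of $y$, including those bought in Step 1, therefore contribute at most $W+W/\kappa$. Adding the expenses counted in Step 4 gives the required bound.

*Step 6: Enumeration.* The value $W$ is within a factor $|E|$ of some $\varphi_e(t)$, so polynomially many candidates for $\gamma$ suffice. Given $\gamma$, the split is determined by $A$, $P'$, $\theta$, $N_{-1}$, the edges and lengths bought in Step 1, the ends of the paths of $M$, and the ends and length bounds of the feeders. These are polylogarithmically many items, each from a polynomial range. Try all choices and keep those that form a split. In particular, the decomposition of [21] is never computed. ∎

**Algorithm 1** LOWER$(I)$

```
if I has at most one terminal then
    return an optimal solution of I (Fact 3)
else
    for each split listed by Lemma 3 do
        for each part X do y_X := LOWER(I_X)
        form the pointwise minimum of b and all y_X
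    return the cheapest of these length functions
```

A call that finds no solution reports failure, and a split containing a failed call is discarded.

**Proposition 3.** *For fixed $h$ and $\varepsilon$, a $(1+\varepsilon,1+6\varepsilon)$-solution of DLP on a $K_h$-minor-free network can be found in deterministic quasi-polynomial time.*

**Proof.** Rescale so that all lengths are multiplied by $\kappa$. Use the vectors $\rho\in\mathcal R$ as colors, with a source $(z_j,\rho,\kappa n(p-\rho_j))$ whenever $\rho_j\ge0$. Put $P=\emptyset$, $U=V$, and $\tau=\kappa np+1$. The lengths $\kappa y^\circ$ solve this instance.

Run LOWER. The recursion has depth at most $L$, and each level adds at most $q(r+\alpha)$ labels to $P$. Hence Lemma 3 always applies, and the running time is quasi-polynomial. By Fact 2 and Lemma 3, the output $y$ solves the instance stretched $L$ times. Its price is at most $(1+2/\kappa)^L\le1+\varepsilon$ times the optimum.

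The final deadline is at most $(1+4/\kappa)^L(\kappa np+1)<\kappa n(p+1)$, and no source has become earlier. Thus $y/\kappa$ nearly satisfies every vector of $\mathcal R$, and Lemma 1 applies. ∎

## 5. LOWER BOUNDS AND THE CLASSIFICATION OF MINOR-CLOSED CLASSES

All lower bounds hold for the linear costs of [6]. In the constructions, *flexible* edges have unit cost $1$, and all other edges are *rigid*, meaning that they may not be shortened. We simulate rigidity by a large unit cost $K_0$. An upgrade of cost at most $B$ then shortens the rigid edges by at most $B/K_0$ in total, and restoring them increases the diameter by at most this amount.

This simulation also preserves exact answers. With rigid edges, the optimal diameter is the value of a linear program of polynomial size, obtained by fixing a suitable path for each pair. If it exceeds $D$, it therefore does so by at least $2^{-\mathrm{poly}}$, and a number $K_0$ with polynomially many bits suffices.

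**Proposition 4.** *DLP and DLP\* are NP-hard on cycles.*

**Proof.** We reduce from EXACT COVER BY 3-SETS, with $3k$ elements and triples $S_1,\dots,S_m$. Put $\nu=2m+1$, $t=2k+1$, $\Lambda=20t$, and $\beta=4\nu t$. Give distinct weights $\beta^{-1},\beta^{-2},\dots$ to the elements and to the odd indices in $\{1,\dots,\nu\}$. Let $p_j$ be $2$ plus the weight of $j$ if $j$ is odd, and $2$ plus the total weight of $S_{j/2}$ if $j$ is even. Let $K$ be $2k$ plus the total weight of the elements. Then $2<p_j<3$ and $K<t$.

Take vertices $a_j$, with indices modulo $\nu$. Join $a_j$ to $a_{j+2}$ by a path of length $2\Lambda$ whose inner vertices lie at distances $\Lambda+ip_j\pm1$ from $a_j$, for $|i|\le t$. Only its last edge is flexible; let $x_j$ be its reduction. Since $\nu$ is odd, these paths form one cycle. Set $B=2K$ and $D=\nu\Lambda-K-1$.

We may assume that the whole budget is spent, so the upgraded cycle has length $2D+2$. Its diameter is at most $D$ exactly when the antipode of every vertex is at distance at least $1$ from all vertices.

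Since $\nu$ is odd, the system $o_j+o_{j+1}=x_j$ has a unique solution. It satisfies $\sum_jo_j=K$ and $|o_j|\le K$. Adding the lengths of the paths numbered $j,j+2,\dots,j+\nu-1$ shows that the forward distance from $a_j$ to $a_{j+1}$ is $(D+1)+\Lambda-o_j$. Thus the antipode of $a_{j+1}$ lies on path $j$, at distance $\Lambda-o_j$ from $a_j$. It is at distance at least $1$ from all vertices exactly when $o_j=p_js_j$ for an integer $s_j$ with $|s_j|\le t$.

Suppose this holds for all $j$. In the equation $\sum_jp_js_j-K=0$, each weight has an integer coefficient of absolute value less than $\beta$, so all these coefficients vanish. Hence $s_j=0$ for odd $j$. For even $j$, it follows that $p_js_j=x_j\ge0$. The weights of the elements now show that the triples with $s_j>0$ form an exact cover.

Conversely, an exact cover defines $s_j\in\{0,1\}$, and hence $o_j$ and $x_j\le3$. The antipodes of all $a_j$ are then correctly placed. The antipode of an inner vertex of path $j$ is at distance between $1$ and $3t+4$ from $a_{j+1}$. Both edges at $a_{j+1}$ are longer than $3t+5$, so this antipode is also correctly placed. ∎

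The next two propositions show that neither relaxation in Proposition 3 can be removed in general.

**Proposition 5.** *On planar networks, finding a $(1,b)$-solution of DLP\* is NP-hard for every fixed $b<3/2$.*

**Proof.** It is NP-hard to decide whether a connected planar graph $\Gamma$ has a connected vertex cover of size at most $k$ [11]. We may assume $k\le|V(\Gamma)|-3$. Make the edges of $\Gamma$ flexible, with length $6k$. For each edge $e=uv$, add vertices $a_e,a'_e$ and rigid unit edges $a_eu$, $a_ev$, $a_ea'_e$. The network is planar. Put $B=6k(k-1)$.

If the cover exists, contract a spanning tree of it. Every vertex is then within distance $2$ of this tree, so the diameter is at most $4$.

Conversely, suppose that an upgrade within the budget has diameter below $6$. At most $k-1$ edges of $\Gamma$ are shortened below length $6$. They divide $V(\Gamma)$ into at least four components, each with at most $k$ vertices. Since $d(a'_e,a'_f)<6$, any two edges $e,f$ of $\Gamma$ meet a common component.

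The sets of components met by the edges are thus pairwise intersecting, have size at most two, and have a union of size at least four. Such a family has a common element. That component is a connected vertex cover of size at most $k$. ∎

**Proposition 6.** *For some constant $a>1$, finding an $(a,1)$-solution of DLP is NP-hard on networks of treewidth at most $102$.*

**Proof.** We reduce from VERTEX COVER in a cubic graph $\Gamma$ with $\nu$ vertices, which is APX-hard [3]. Partition $V(\Gamma)$ into ten classes so that vertices at distance at most two are in different classes. The edges between two classes $X,X'$ form a matching. Give the vertices of $X\cup X'$ numbers $i(\cdot)\in[1,\nu]$ that coincide exactly for adjacent vertices.

Delete the edges of $\Gamma$. For each pair $X,X'$, add a vertex joined to every $u\in X$ with length $6\nu+i(u)$ and to every $v\in X'$ with length $6\nu-i(v)$. Add a second vertex with the signs reversed. For each class, add a vertex joined to its members with length $6\nu-1$. Join these $100$ new vertices to one further vertex with length $2\nu$. All these edges are rigid. Two vertices of $\Gamma$ are now at distance $12\nu$ if they were adjacent, and at most $12\nu-1$ otherwise.

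At every $u\in V(\Gamma)$, attach a triangle with a flexible edge $uu'$ of length $\nu$ and two rigid unit edges. The treewidth is at most $102$. Put $D=12\nu+3$.

Contracting $uu'$ for the vertices of a cover gives diameter at most $D$. Conversely, in any solution, the vertices with $uu'$ shortened below $2$ form a cover. So a cover of size $k$ gives cost $\nu k$, and a solution of cost $c$ gives a cover of size at most $c/(\nu-2)$. The approximation gap is preserved as $\nu$ grows. ∎

Let QP denote deterministic quasi-polynomial time. The last reduction is of the kind used in [7, 14].

**Proposition 7.** *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm finds $(a,41/40)$-solutions of DLP on all networks with $a$ polylogarithmic in $n$.*

**Proof.** In MIN-REP, the sides of a bipartite graph are divided into groups, and two groups are *linked* if an edge joins them. One seeks a smallest vertex set inducing an edge between every two linked groups. This problem has no polylogarithmic approximation in quasi-polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$ [15].

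Make its edges rigid, with length $4$. For each group $X$, add a vertex $a_X$ joined to the members of $X$ by flexible unit edges, and a rigid edge $a_Xa'_X$ of length $3$. Join all remaining pairs by rigid edges of length $10$, except the pairs $a'_X,a'_Y$ with $X,Y$ linked. Put $D=10$.

Contracting the flexible edges at the vertices of a MIN-REP solution gives diameter at most $10$. Conversely, take an upgrade of diameter at most $10.25$. After the rigid edges are restored, its diameter is at most $10.5$.

For linked $X,Y$, a path of this length from $a'_X$ to $a'_Y$ begins and ends with edges of length $3$ and uses exactly one edge of length $4$. Both flexible edges at the ends of that edge are shortened by at least $1/2$. The vertices whose flexible edges are shortened this much therefore solve MIN-REP, and their number is at most twice the cost. ∎

A minor-closed class either contains all graphs or excludes some $K_h$. It either has bounded treewidth or contains all planar graphs [20]. Rescaling $\varepsilon$, and passing from DLP to DLP\* as in Section 1, we arrive at our main result.

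**Theorem.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ is not the class of all graphs, then for every fixed $\varepsilon>0$, $(1+\varepsilon,1+\varepsilon)$-solutions of DLP and DLP\* on $\mathcal G$ can be found in deterministic quasi-polynomial time. On the class of all graphs, DLP has no such scheme unless $\mathrm{NP}\subseteq\mathrm{QP}$.*
2. *If $\mathcal G$ has bounded treewidth, then for every fixed $\varepsilon>0$, $(1,1+\varepsilon)$-solutions of DLP and DLP\* on $\mathcal G$ can be found in polynomial time. Otherwise, approximating DLP\* on $\mathcal G$ within any fixed factor below $3/2$, without exceeding the budget, is NP-hard.*

*Both algorithms for DLP apply to the general price functions of Section 1.*

We do not know whether the scheme in part 1 can be made polynomial, even for planar networks.
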